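# Tight bounds for approximating a tree-shaped facility with nondecreasing distance costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tamir (1998) gave an $O(n^3/\varepsilon)$ approximation scheme for choosing, in an $n$-node tree, a discrete subtree of bounded length that minimizes a sum of nondecreasing functions of the node distances. He left open whether his $O(n\log n)$ 2-approximation for linear functions extends to this model. We determine how far these results can be improved when the subtree must contain a given root and the functions are accessed by evaluation.

For $0<\varepsilon\le1$, a deterministic $(1+\varepsilon)$-approximation takes $\Theta((n/\varepsilon)\log(1+\varepsilon n))$ evaluations. The lower bound is unconditional, and it is matched in running time when $n\ge\varepsilon^{-6}$. In particular, a 2-approximation can be found in $O(n\log n)$ time, and no deterministic algorithm is asymptotically faster. For randomized algorithms and $\varepsilon\le1/16$, the number of evaluations is $n\min\{n,\varepsilon^{-2/3}\}$, up to a factor $O(\log n)$. The evaluation bounds also hold for maximization, with $\varepsilon\le1/2$.

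*Keywords:* Facility location; Tree-shaped facility; Knapsack problems; Lower bounds

## 1. Introduction

Consider a tree $T$ with nodes $v_1,\dots,v_n$, root $v_1$ and positive integer edge lengths. All subtrees in this paper are discrete, that is, made of whole edges. We write $L(Y)$ for the length of a subtree $Y$, and $d(v_j,Y)$ for its distance from $v_j$. Each node has a nondecreasing cost function $f_j$ with nonnegative integer values. For a budget $0\le A\le L(T)$ we study

$$\min\ F(Y)=\sum_{j=1}^n f_j(d(v_j,Y))\quad\text{s.t.}\quad L(Y)\le A,\ \ v_1\in Y,\tag{1.1}$$

and its obnoxious counterpart

$$\max\ F(Y)\quad\text{s.t.}\quad L(Y)\ge A,\ \ v_1\in Y.\tag{1.2}$$

The optimal value is denoted by $F^*$. The tree and the budget are given explicitly. An *evaluation* returns $f_j(x)$ for a chosen $j$ and $x$. Evaluations, arithmetic operations and uniform random draws take unit time. Randomized algorithms must succeed with probability at least $2/3$. All bounds refer to the worst case over trees with at most $n$ nodes, for $n$ larger than an absolute constant.

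Tamir [18] gave $O(n^2/\varepsilon)$ schemes for linear $f_j$, using the dynamic program of Johnson and Niemi [12]. For minimization, his main tool is a 2-approximation computed in $O(n\log n)$ time. In his closing section he obtained an $O(n^3/\varepsilon)$ minimization scheme for general nondecreasing $f_j$, and asked whether the 2-approximation carries over.

Two general techniques improve that scheme. Bound improvement [13] reduces its time to $O(n^2/\varepsilon+n^2\log\log n)$. Rounding each function separately by binary search, as with the $K$-approximation sets of [8], reduces the number of evaluations to $O((n/\varepsilon)\log^2n)$; see Section 4. Related work treats the concave knapsack problem [9], and a covering model in which length is charged instead of bounded [17].

We know of no earlier superlinear lower bound on evaluations for (1.1) or (1.2). The knapsack problem, which corresponds to stars, is approximable in linear time for fixed $\varepsilon$ [14], and in $\tilde O(n+\varepsilon^{-2})$ time in general [2, 15]. The evidence for the optimality of the latter bound was the $(\min,+)$-convolution hypothesis, which has recently been refuted [1]; see also [3]. Our lower bounds use no hypothesis.

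Put

$$Q(n,\varepsilon)=\frac n\varepsilon\ln(1+\varepsilon n).$$

We prove the following for (1.1).

- For $0<\varepsilon\le1$, $\Theta(Q(n,\varepsilon))$ evaluations are necessary and sufficient for a deterministic $(1+\varepsilon)$-approximation. Our scheme takes $O(Q(n,\varepsilon)+\varepsilon^{-7})$ time.
- The case $\varepsilon=1$ answers Tamir's question. His $O(n\log n)$ bound extends to all nondecreasing costs, and there it is optimal among deterministic algorithms.
- Randomization lowers the exponent of $1/\varepsilon$ from $1$ to $2/3$, and no further. We give a scheme with $O(n\varepsilon^{-2/3}\log n)$ evaluations, and show that $\Omega(n\min\{n,\varepsilon^{-2/3}\})$ are necessary for $\varepsilon\le1/16$.

Thus, unlike the knapsack problem, (1.1) has no scheme with running time $\tilde O(n)+\mathrm{poly}(1/\varepsilon)$, even a randomized one. Section 3 proves the same evaluation bounds for (1.2). Section 4 discusses minimization without a prescribed root.

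To match the deterministic bound, we round sums of functions instead of individual functions. We also replace binary search by a walk that evaluates each summand $O(1)$ times on average. The randomized scheme adds a sampling stage. It follows Novak's method for integrating a monotone function [16], where the same two exponents occur.

### 1.1. Notation and preprocessing

We identify nodes with their indices in a depth-first order. For $i\ne1$, let $p(i)$ be the parent of $i$, and let $a_i$ be the length of the edge joining them. Let $V_i$ be the set of descendants of $i$, including $i$, and put $n_i=|V_i|$. After linear preprocessing, membership in $V_i$ and the distance from a node to an ancestor are available in constant time.

We assume that $f_j(0)=0$. Subtracting these constants takes $n$ evaluations, and an approximation for the new instance is at least as good for the old one.

The *branch cost* of a node $i\ne1$ is

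$$C_i=\sum_{j\in V_i}f_j(d(j,p(i))).$$

By monotonicity, $C_i$ is at least the sum of the branch costs of the children of $i$.

A set $Z$ of nonroot nodes is *closed* if $i\in Z$ implies $V_i\subseteq Z$. Its *top nodes* are those whose parents are not in $Z$. The closed sets are exactly the complements of the subtrees $Y$ containing the root. We write $F(Z)$ for the corresponding $F(Y)$; it is the sum of $C_i$ over the top nodes of $Z$.

Put $a(Z)=\sum_{i\in Z}a_i$ and $\bar A=L(T)-A$. The length constraints of (1.1) and (1.2) become $a(Z)\ge\bar A$ and $a(Z)\le\bar A$.

## 2. The minimization model

### 2.1. Lower bounds

Our instances are subdivided stars centered at the root. Fix an integer $m$ and take at most $n/(2m)$ legs. Leg $b$ is described by rational numbers $0=\ell_{b,0}<\ell_{b,1}<\dots<\ell_{b,m}$ and by a nonnegative $m\times m$ matrix $M_b$ with nondecreasing rows. Choose $U>0$ so that $U$ and all the numbers $U\ell_{b,i}$ are integer multiples of $n$.

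The nodes of leg $b$ lie at distances

$$0,\ 1,\ \dots,\ m-1,\ U\ell_{b,1},\ \dots,\ U\ell_{b,m}$$

from its tip, and the last of them is the root. The first $m$ are *clients*. The cost of the $j$th client at distance $x$ is $M_b(j,i)$, where $i\ge1$ is the largest index with $U\ell_{b,i}-(j-1)\le x$. It is zero if there is no such index. All other nodes have zero cost. Hence an evaluation reveals at most one matrix entry.

A subtree $Y$ containing the root has *level* $i_b\ge1$ on leg $b$ if it ends at distance $U\ell_{b,i_b}$ from the tip. We then say that $Y$ *uses* column $i_b$ of $M_b$. If $Y$ contains a client of the leg, we set $i_b=0$.

The length outside $Y$ is $U\sum_b\ell_{b,i_b}$ plus a remainder in $[0,n)$. The remainder is zero when $Y$ contains the whole of every leg of level zero. With $A=L(T)-U$, problem (1.1) therefore asks for levels that satisfy

$$\sum_b\ell_{b,i_b}\ge1\tag{2.1}$$

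and minimize the sum of the entries in the columns used.

We may assume that $\varepsilon$ is rational, by increasing it slightly. The entries below then come from a finite set of rationals fixed in advance, so a common scaling makes them integers.

**Theorem 2.1.** *For $0<\varepsilon\le1$, every deterministic $(1+\varepsilon)$-approximation algorithm for (1.1) makes $\Omega(Q(n,\varepsilon))$ evaluations on some subdivided star.*

**Proof.** Suppose first that $x=\varepsilon n$ is at least a sufficiently large absolute constant $x_0$. Set

$$q=1+7\varepsilon,\qquad m=\left\lfloor\frac{\ln x}{14\varepsilon}\right\rfloor,\qquad N=\left\lfloor\frac n{2m}\right\rfloor-1.$$

Then $m\ge6/\varepsilon$, $q^m\le\sqrt x$, and $N\ge 7x/\ln x-2\ge16q^m$.

Legs $1,\dots,N$ have $\ell_{b,i}=\ell_i=q^{i-m}/8$ for $i\ge1$. One more leg, numbered $0$, has $\ell_{0,i}=i/m$. On every leg put $M_b(j,i)=\ell_{b,i}/m$. By (2.1), the output $Y$ of the algorithm has $F(Y)\ge1$.

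Suppose that the algorithm makes fewer than $Nm^2/32$ evaluations on this instance. Mark a column of $M_1,\dots,M_N$ if more than $m/8$ of its entries were read, or if $Y$ uses it. At most $Nm/4+N\le Nm/2$ columns are marked. Hence, for some $i$, column $i$ is unmarked in at least $N/2$ matrices.

Put $r=\lfloor1/\ell_i\rfloor$. Then $r\le8q^m\le N/2$ and $7/8\le r\ell_i\le1$. In $r$ of these unmarked columns, divide every unread entry by $q$. The rows remain nondecreasing. The algorithm receives the same answers as before, so it again returns $Y$, and $F(Y)$ is unchanged.

Now take level $i$ on the $r$ modified legs, level $\lceil m(1-r\ell_i)\rceil$ on leg $0$, and level zero elsewhere. This satisfies (2.1), so in the modified instance

$$F^*\le1+\frac1m-\frac78\,r\ell_i\Bigl(1-\frac1q\Bigr)\le1+\frac\varepsilon6-\frac{49}{64}\cdot\frac{7\varepsilon}{1+7\varepsilon}.$$

Let $\eta=\varepsilon/(1+\varepsilon)$. Since $\varepsilon\le1$, we have $\varepsilon/6\le\eta/3$ and $7\varepsilon/(1+7\varepsilon)\ge7\eta/4$. As $343/256>4/3$, it follows that $F^*<1-\eta=1/(1+\varepsilon)$. This contradicts the approximation guarantee. Therefore at least $Nm^2/32=\Omega(Q(n,\varepsilon))$ evaluations are made.

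If $\varepsilon n<x_0$, the algorithm is also a $(1+x_0/n)$-approximation algorithm. It then needs $\Omega(n^2)$ evaluations, and $Q(n,\varepsilon)\le n^2$. □

**Theorem 2.2.** *For $0<\varepsilon\le1/16$, every randomized $(1+\varepsilon)$-approximation algorithm for (1.1) makes $\Omega(n\min\{n,\varepsilon^{-2/3}\})$ evaluations on some subdivided star.*

**Proof.** Let $m\ge4$ be the largest even square not exceeding $\min\{n/4,(2\varepsilon)^{-2/3}\}$. Take $N=\lfloor n/(2m)\rfloor\ge2$ legs, with

$$\ell_{b,i}=i/m,\qquad M_b(j,i)=2i+z_{bji},\qquad z_{bji}\in\{-1,1\}.$$

The rows are nondecreasing for every choice of signs.

In the distribution $P_0$, the sign vectors of the $Nm$ columns are independent, and each is uniform among the vectors with sum zero. For a column $t$, the distribution $P_t$ differs only in that the signs of column $t$ have sum $-2\sqrt m$.

Under $P_t$, a feasible subtree that does not use $t$ costs at least $2m^2$. If $t$ has level $i$, using it together with level $m-i$ on another leg costs $2m^2(1-m^{-3/2})$. Since $\varepsilon\le m^{-3/2}/2$, every $(1+\varepsilon)$-approximation uses $t$.

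Suppose that $R$ evaluations suffice. By fixing the random choices, we get a deterministic algorithm whose failure probability under $P_t$, averaged over $t$, is at most $1/3$. We may assume that it never reads an entry twice.

Let $s=\lfloor m/100\rfloor$. Let $\mathcal E_t$ be the event that the algorithm reads at most $s$ entries of column $t$ and that its output does not use $t$. An output uses at most $N$ columns, so

$$\frac1{Nm}\sum_tP_0(\mathcal E_t)\ge1-\frac{100R}{Nm^2}-\frac1m.\tag{2.2}$$

Whichever positions the algorithm chooses, the signs it reads in column $t$ are distributed as draws without replacement. The event $\mathcal E_t$ is determined by the other columns and by the first $s$ such draws.

Given the earlier draws, each of these $s$ signs is positive with a probability $p\in[1/3,2/3]$ under $P_0$. Under $P_t$ the probability is some $p'$ with $|p-p'|\le4/(3\sqrt m)$. Each draw thus contributes at most

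$$\frac{(p-p')^2}{p(1-p)}\le\frac8m$$

to the relative entropy of the draws under $P_t$ with respect to $P_0$. The chain rule and Pinsker's inequality give

$$|P_t(\mathcal E_t)-P_0(\mathcal E_t)|\le\sqrt{4s/m}\le1/5.$$

Under $P_t$, the event $\mathcal E_t$ implies failure. By (2.2),

$$\frac{100R}{Nm^2}\ge1-\frac14-\frac15-\frac13=\frac{13}{60},$$

and hence $R=\Omega(nm)$. □

### 2.2. An $n$-approximation

We turn to the upper bounds. As in [18], we begin with the bottleneck value

$$\tau^*=\min_Y\max_jf_j(d(v_j,Y)),$$

where $Y$ ranges over the feasible subtrees. Clearly $\tau^*\le F^*\le n\tau^*$. To compute $\tau^*$ we use the familiar pruning of sorted lists by weighted medians; compare [5].

**Proposition 2.3.** *The value $\tau^*$ and a subtree attaining it can be found in $O(n\log n)$ time.*

**Proof.** To test whether $\tau^*\le\tau$, for $\tau\ge0$, start with $Y=\{v_1\}$ and visit the nodes in depth-first order. Keep the current root path in an array. At $v_j$, extend $Y$ one edge at a time towards $v_j$ for as long as $f_j(d(v_j,Y))>\tau$.

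Every added edge belongs to all rooted subtrees of bottleneck value at most $\tau$. Hence $\tau^*\le\tau$ exactly when the final $Y$ has length at most $A$. Each evaluation adds an edge or finishes a node, so the test takes $O(n)$ time.

For each $j$, the values of $f_j$ at the distances to the nodes of its root path form an implicit sorted list. One of these at most $n^2$ entries equals $\tau^*$. Keep an interval of live entries in each list.

In each round, evaluate the middle live entry of every nonempty interval, using one traversal of $T$. Test the median $\tau$ of these values, weighted by the interval sizes. If $\tau^*\le\tau$, discard the middle entry and all later entries of each interval whose middle entry is at least $\tau$. Otherwise discard symmetrically from below.

A round takes $O(n)$ time and removes at least a quarter of the live entries. An entry equal to $\tau^*$ is removed only when $\tau=\tau^*$. So after $O(\log n)$ rounds, the least value that passed the test is $\tau^*$. □

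### 2.3. Estimating the branch costs

Binary search on a sum of $s$ monotone functions over $s$ points uses $\Theta(s\log s)$ evaluations. An approximate bisection is cheaper. The walk in the next proof is the up-and-down rule of Dixon and Mood [4], analyzed here for a fixed input. A similar saving for finding a maximum was obtained by Gao et al. [6].

**Proposition 2.4.** *Let $g_1,\dots,g_s$ be nondecreasing functions on an integer interval $[x,x']$ with $x'-x\le s$. Put $G=\sum_jg_j$, and suppose that $\Delta=G(x')-G(x)>0$. In $O(s)$ time one can find $y\in[x,x'-1]$ such that*

$$G(y)-G(x)\le\tfrac{19}{20}\Delta,\qquad G(x')-G(y+1)\le\tfrac{19}{20}\Delta.$$

**Proof.** Put $\Delta_j=g_j(x')-g_j(x)$. For $\Delta_j>0$, let $\mu_j$ be the least $z\ge x$ with $g_j(z+1)\ge g_j(x)+\Delta_j/2$. We do not compute $\mu_j$, but two evaluations compare it with any given integer.

Create $\lfloor5s\Delta_j/\Delta\rfloor$ tokens with label $j$. There are between $4s$ and $5s$ tokens in all. Place a pointer at $x$ and examine the tokens in any order. For a token labeled $j$, move the pointer one step towards $\mu_j$, or leave it in place if it is already there. Let $y$ be a median of the positions at which the tokens were examined.

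Let $\kappa$ be the number of tokens with $\mu_j\le y$. At least $2s$ tokens were examined at positions at most $y$. At most $\kappa$ of these did not cause a right move.

For each $z$, the number of moves from $z$ to $z+1$ exceeds the number of reverse moves by at most one. A left move that ends at a position at most $y$ comes from a token with $\mu_j\le y$. Hence at most $\kappa+s$ right moves started at positions at most $y$. Thus $2s\le2\kappa+s$, and

$$\sum_{\mu_j\le y}\Delta_j\ge\frac{\kappa\Delta}{5s}\ge\frac\Delta{10}.$$

It follows that $G(y+1)-G(x)\ge\Delta/20$. By symmetry, $\sum_{\mu_j\ge y}\Delta_j\ge\Delta/10$, which gives $G(x')-G(y)\ge\Delta/20$. □

**Proposition 2.5.** *Let $0<B\le D$ and $0<\delta\le1$, and let $\Phi$ be the closed set $\{i\ne1:C_i\le D\}$. In time*

$$O\bigl(n\log n+(n/\delta)\log(2+\delta nD/B)\bigr)$$

*one can compute $\Phi$ and numbers $c_i\ge0$, $i\in\Phi$, such that every closed $Z\subseteq\Phi$ satisfies*

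$$F(Z)\le c(Z):=\sum_{i\in Z}c_i\le(1+\delta)F(Z)+\delta B.\tag{2.3}$$

*If $D\le2B$, a randomized algorithm does this in $O(n\delta^{-2/3}\log n)$ time, with probability at least $1-1/n$.*

**Proof.** It suffices to find estimates satisfying

$$C_i\le\tilde C_i\le(1+\delta)C_i+\delta Bn_i/n.\tag{2.4}$$

Indeed, working upwards, replace each estimate by the maximum of itself and the sum of the children's estimates. This preserves (2.4), since its right-hand side at $i$ is at least the sum of those at the children. Then let $c_i$ be the estimate at $i$ minus the sum of the estimates at its children. Summing (2.4) over the top nodes of $Z$ gives (2.3).

*Paths.* The *rank* of $i$ is $\lfloor\log_2n_i\rfloor$. A node has at most one child of its own rank, so the nonroot nodes split into maximal vertical paths of constant rank.

For ranks $r$ with $2^r<1/\delta$, compute the branch costs exactly. A node has fewer than $2/\delta$ ancestors of these ranks, so this takes $O(n/\delta)$ time.

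Let $i_1,\dots,i_m$ be one of the other paths, listed upwards. Call $V_{i_1}$ its *base*, and put $s=n_{i_m}$. Then $m\le s<2|V_{i_1}|$. For $j\in V_{i_m}$, define $g_j(x)=f_j(d(j,p(i_x)))$ if $j\in V_{i_x}$, and $g_j(x)=0$ otherwise. These $s$ functions are nondecreasing, and their sum is $G(x)=C_{i_x}$.

We use two facts. First, each node lies in at most one base of each rank, so the sum of $s$ over all paths is $O(n\log n)$. Second, if the bases of two paths intersect, then one path lies entirely below the lowest node of the other. Its largest branch cost is then at most the other's smallest.

Compute $G(1)$ and $G(m)$ on every path, and discard the path if $G(1)>D$. If $G(1)\le D<G(m)$, truncate the path by binary search so that its last value is at most $D$. By the second fact, the truncated paths have disjoint bases. This work therefore takes $O(n\log n)$ time, and it determines $\Phi$.

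*Splitting.* Put $\beta=B/(\delta n)$ and $H=G+\beta$. Call $[x,x']$ *final* if $G(x')-G(x)\le\delta H(x)$. Starting from $[1,m]$, split every interval that is not final into $[x,y]$ and $[y+1,x']$, using Proposition 2.4. Give each node of a final interval $[x,x']$ the estimate $G(x')$. On these paths $n_i\ge1/\delta$, so $\beta\le Bn_i/n$ and (2.4) holds.

To count the splits, associate with each split interval the real interval $I=(H(x),H(x'))$. Those that contain a given number $h$ form a nested chain, and each has at most $19/20$ of the length of its predecessor. Each also satisfies $h<H(x)+|I|<2|I|/\delta$. Hence $\sum_{I\ni h}1/|I|\le40/(\delta h)$, and the number of splits on the path is

$$\int_{H(1)}^{H(m)}\sum_{I\ni h}\frac1{|I|}\,dh\le\frac{40}\delta\ln\frac{H(m)}{H(1)}.$$

A split takes $O(s)$ time, which we pay for by charging $O(1)$ to each node of the base. By the second fact, the ranges $[H(1),H(m)]$ of the paths that charge a fixed node have disjoint interiors. They all lie in $[\beta,D+\beta]$. Each node is therefore charged $O(\delta^{-1}\ln(1+D/\beta))$, which proves the deterministic bound.

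*Sampling.* Run the same construction with $\gamma=\delta^{2/3}$ in place of $\delta$, so that $\beta=B/(\gamma n)$. On a final interval $[x,x']$, define $\Delta$ and $\Delta_j$ as in Proposition 2.4. If $\Delta=0$, the estimates are exact.

Otherwise build, in $O(s)$ time, a table from which $j$ can be drawn with probability $\Delta_j/\Delta$ in constant time [19]. A path has one more final interval than splits, so this does not increase the order of the running time. For $z\in[x,x']$, the variable $(g_j(z)-g_j(x))/\Delta_j$ lies in $[0,1]$ and has mean $(G(z)-G(x))/\Delta$.

Let $\xi_z$ be the average of $\lceil8(\gamma/\delta)^2\ln n\rceil$ independent copies. By Hoeffding's inequality, it is within $\delta/(2\gamma)$ of its mean, except with probability $2n^{-4}$. Use the estimate $G(x)+\Delta(\xi_z+\delta/(2\gamma))$. Since $\Delta\le\gamma H(x)$, it then lies between $G(z)$ and $G(z)+\delta H(x)$, as (2.4) requires.

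A union bound over the nodes gives the stated probability. The time bound follows from $1/\gamma=(\gamma/\delta)^2=\delta^{-2/3}$. □

### 2.4. A knapsack problem on a forest

It remains to approximate, with no further evaluations,

$$c^*=\min\{c(Z):Z\subseteq\Phi\text{ closed},\ a(Z)\ge\bar A\}.$$

The scheme of [18] takes time quadratic in $n$. We instead adapt the separation into large and small items used for the knapsack problem [7, 11, 14]. The small branches are ordered greedily, in the manner of Horn [10] and of [18, Section 3.1].

**Proposition 2.6.** *After $O(n\log n)$ preprocessing, the following can be done in $O(n+k^7)$ time for any $R>0$ and any integer $k\ge2$. The procedure returns a feasible closed set or nothing. If $c^*\le R$, it returns a set of cost at most $c^*+7R/k$.*

**Proof.** *Preprocessing.* For $\lambda\ge0$, let $\varphi_i(\lambda)$ be the maximum of $\lambda a(Z)-c(Z)$ over closed $Z\subseteq V_i$. Let $\psi_i$ be the sum of these functions over the children of $i$. Then

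$$\varphi_i(\lambda)=\max\{\lambda a(V_i)-c(V_i),\ \psi_i(\lambda)\}.$$

The first term minus the second is nonpositive at $0$ and has slopes at least $a_i>0$. It therefore has a unique zero $\theta_i\ge0$.

Store each of these convex piecewise linear functions by its last linear piece and a mergeable heap of breakpoints with their slope increments. At $i$, merge the children's heaps, delete breakpoints from the right until $\theta_i$ is located, and insert $\theta_i$. Computing and sorting all the $\theta_i$ takes $O(n\log n)$ time.

*Small nodes.* Scale the costs so that $R=k^2$, which does not change this order. For the analysis, assume $c^*\le k^2$. Delete the nodes with $c(V_i)>k^2$. A remaining node is *small* if $c(V_i)\le k$, and *large* otherwise.

Let $K_h$ be the union of $V_i$ over the first $h$ small nodes in nondecreasing order of $\theta_i$, with $K_0=\emptyset$. Each step of this chain adds cost at most $k$. The chain is built in $O(n)$ time by labeling each node when it first enters.

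Let $\lambda$ be the $\theta$-value of the $h$th small node. By the recursion for $\varphi$ and induction, the union of the chosen branches rooted in $V_i$ attains $\varphi_i(\lambda)$, for each small $i$. Thus $K_h$ maximizes $\lambda a-c$ on every component of the forest of small nodes. This gives the following rule.

**(∗)** *If $X$ is a union of branches $V_i$ with $i$ large, and $Z$ is a closed set of small nodes, then for some $h$,*

$$a(X\cup K_h)\ge a(X\cup Z),\qquad c(X\cup K_h)\le c(X\cup Z)+k.$$

To see this, take the least $h$ satisfying the first inequality. The case $h=0$ is immediate. Otherwise $a(K_{h-1}\setminus X)<a(Z\setminus X)$. Each small component lies inside $X$ or outside it, so the maximizing property gives $c(K_{h-1}\setminus X)\le c(Z\setminus X)$. (For $h=1$ this is trivial.) The next step adds at most $k$.

*Large nodes.* The *class* of a large node $i$ is $\lceil c(V_i)\rceil$. Call $i$ a *candidate* if its parent is not a large node of the same class. Candidates of one class have disjoint branches.

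Let $K$ be the last member of the chain with cost at most $2k^2$. In each class, *retain*

- all candidates with $c(V_i\cap K)>1$, of which there are at most $2k^2$, and
- the $2k$ candidates with the largest $a(V_i\setminus K)$, or all candidates if there are fewer.

This selects $O(k^4)$ nodes in $O(n+k^2)$ time.

An optimal set has fewer than $k$ large top nodes. Replace each by its highest ancestor of the same class, which adds less than $1$ to the cost, and keep only the topmost of the resulting nodes. We get a set $S$ of fewer than $k$ candidates with disjoint branches, whose classes sum to at most $k^2+k$. Let $X$ be the union of these branches. By (∗), some $X\cup K_h$ is feasible and costs at most $c^*+2k\le2k^2$. In particular, $Z:=K_h\subseteq K$.

Suppose that some $i\in S$ is not retained. Fewer than $k$ candidate branches of its class contain a member of $S$. At most $k$ of them lie inside $X$, since $c(X)\le k^2+k$. So there is a retained $i'$ of the same class with $V_{i'}\cap X=\emptyset$ and $a(V_{i'}\setminus K)\ge a(V_i\setminus K)$.

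Replace $i$ by $i'$, and add $V_i\cap K$ to $Z$. The part of $X\cup Z$ inside $K$ does not shrink, and the length outside $K$ does not decrease. The set therefore remains feasible. Its cost rises by at most

$$c(V_{i'})-c(V_i)+c(V_i\cap K)\le2.$$

The classes in $S$ are unchanged and $Z\subseteq K$ still holds, so the exchange can be repeated. After fewer than $k$ exchanges, all of $S$ is retained. A second use of (∗) gives a feasible $X\cup K_h$ of cost at most $c^*+5k$.

For $t=0,\dots,k+5$, let $K^t$ be the last member of the chain with cost at most $tk$. Taking $t=\lceil c(K_h)/k\rceil$, we see that some $X\cup K^t$ is feasible and costs at most $c^*+6k$.

*The search.* For each $t$, give a retained node $i$ the length $a(V_i\setminus K^t)$ and the integer cost $\lceil c(V_i\setminus K^t)\rceil$. All these numbers are found in $O(n+k^5)$ time, by grouping the nodes according to their nearest retained ancestor and the first $K^t$ containing them.

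For each integer budget up to $k^2+k$, find the greatest length of a family of disjoint retained branches within that budget. This is done by dynamic programming in depth-first order: either skip the current node, or take it and jump past its descendants. The time is $O(k^6)$ for each $t$.

Add $K^t$ to each resulting family, and return the cheapest feasible set obtained. The family $S$ has rounded cost at most $k^2+k$, and rounding adds less than $k$ to its cost. The returned set therefore costs at most $c^*+7k$, which is $c^*+7R/k$ in the original scale. □

### 2.5. A 2-approximation and $(1+\varepsilon)$-approximation schemes

**Theorem 2.7.** *A 2-approximation for (1.1) can be computed deterministically in $O(n\log n)$ time.*

**Proof.** Compute $\tau^*$. If it is zero, the subtree of Proposition 2.3 is optimal. Otherwise apply Proposition 2.5 with $B=\tau^*$, $D=n\tau^*$ and $\delta=1/6$. An optimal closed set lies in $\Phi$, because $F^*\le D$. By (2.3),

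$$B\le F^*\le c^*\le\tfrac43F^*\le2nB.$$

Run Proposition 2.6 with $k=28$ and $R=2^hB$, for $0\le h\le\lceil\log_2(2n)\rceil$. The preprocessing is done once, and each run takes $O(n)$ time. One run has $c^*\le R\le2c^*$. Hence the cheapest returned set $Z$ satisfies

$$F^*\le F(Z)\le c(Z)\le\tfrac32c^*\le2F^*.\qquad\square$$

**Theorem 2.8.** *Let $0<\varepsilon\le1$. A $(1+\varepsilon)$-approximation for (1.1) can be computed*

*(a) deterministically, with $O(Q(n,\varepsilon))$ evaluations and in $O(Q(n,\varepsilon)+\varepsilon^{-7})$ time;*

*(b) with probability at least $1-1/n$, with $O(n\varepsilon^{-2/3}\log n)$ evaluations and in $O(n\varepsilon^{-2/3}\log n+\varepsilon^{-7})$ time.*

**Proof.** Unless $F^*=0$, the preceding proof gives a positive $D$ with $F^*\le D\le2F^*$. Apply the appropriate version of Proposition 2.5 with $B=D/2$ and $\delta=\varepsilon/4$. Then $c^*\le(1+\varepsilon/2)F^*\le2D$. Proposition 2.6, with $R=2D$ and $k=\lceil56/\varepsilon\rceil$, returns a feasible $Z$ with

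$$F(Z)\le c(Z)\le c^*+\varepsilon F^*/2\le(1+\varepsilon)F^*.$$

This proves (b).

For (a), the work before Proposition 2.6 is $O(n\log n+(n/\varepsilon)\log(2+\varepsilon n))$. If $\varepsilon\ge1/n$, this is $O(Q(n,\varepsilon))$, since $\log n=\log(\varepsilon n)+\log(1/\varepsilon)$. If $\varepsilon<1/n$, compute all branch costs exactly instead. That takes $O(n^2)$ time, and in this range $Q(n,\varepsilon)\ge n^2\ln2$. □

Since $n^2$ evaluations always suffice, part (b) and Theorem 2.2 determine the randomized number of evaluations within a factor $O(\log n)$.

## 3. The maximization model

The instances of Section 2.1 and the estimates of Section 2.3 also apply to (1.2).

**Theorem 3.1.** *For $0<\varepsilon\le1/2$, $\Theta(Q(n,\varepsilon))$ evaluations are necessary and sufficient for a deterministic $(1-\varepsilon)$-approximation of (1.2). With randomization, $O(n\varepsilon^{-2/3}\log n)$ evaluations suffice, and for $\varepsilon\le1/16$, $\Omega(n\min\{n,\varepsilon^{-2/3}\})$ are necessary. Both upper bounds are attained in time polynomial in $n$ and $1/\varepsilon$.*

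**Proof.** On the instances of Section 2.1, the level vectors of the feasible subtrees are now exactly those with $\sum_b\ell_{b,i_b}\le1$.

In the proof of Theorem 2.1, the output then has $F(Y)\le1$. Multiply the unread entries of the $r$ chosen columns by $q$ instead of dividing them. The rows again remain nondecreasing. Taking level $\lfloor m(1-r\ell_i)\rfloor$ on leg $0$ gives

$$F^*\ge1-\frac\varepsilon6+\frac{49}{64}\cdot7\varepsilon>1+2\varepsilon\ge\frac1{1-\varepsilon},$$

which is the required contradiction.

In the proof of Theorem 2.2, let the signs of column $t$ sum to $+2\sqrt m$. Then $F^*\ge2m^2(1+m^{-3/2})$, while a feasible subtree that does not use $t$ has value at most $2m^2$. Since $(1-\varepsilon)(1+m^{-3/2})>1$, a correct output uses $t$. The rest of that proof is unchanged.

For the upper bounds, note that every feasible closed set lies in the closed set $\Phi'=\{i\ne1:a(V_i)\le\bar A\}$. The branches at the top nodes of $\Phi'$ are disjoint, so their costs can be computed with $n$ evaluations. Let $B$ be the largest of these costs. If $\Phi'$ is empty or $B=0$, every feasible subtree is optimal. Otherwise $B\le F^*$, and $C_i\le B$ throughout $\Phi'$.

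Apply Proposition 2.5 with $D=B$ and $\delta=\varepsilon/3$. In the deterministic case with $\varepsilon<1/n$, use exact branch costs as before. Round each $c(V_i)$, $i\in\Phi'$, down to a multiple of $\delta B/n$. Since $c(V_i)\le3B$, a family of disjoint branches has one of $O(n^2/\delta)$ rounded values.

The skip-or-take recursion of Section 2.4 finds the least length for each value. This yields a feasible $Z$ with $c(Z)\ge F^*-\delta B$. By (2.3),

$$F(Z)\ge c(Z)-\delta F(Z)-\delta B\ge(1-3\delta)F^*.\qquad\square$$

## 4. Final comments

Theorems 2.1 and 2.2 remain valid when the condition $v_1\in Y$ is dropped from (1.1). It suffices to give the center of the star a prohibitive cost at every positive distance.

For this unrooted problem, the deterministic bound is tight up to logarithmic factors, because separate rounding uses $O((n/\varepsilon)\log^2n)$ evaluations. To see this, assume $\varepsilon\ge1/n$ and list each $f_j$ at the sorted distances to all nodes. One binary search per list supplies everything needed to test a value $\tau$ for all roots. The pruning of Proposition 2.3 therefore finds $\tau^*$ with $O(n\log^2n)$ evaluations.

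If $\tau^*>0$, treat values above $n\tau^*$ as prohibitive, and round the others up to the grid $(1+\varepsilon)^h\varepsilon\tau^*/n$, $h\ge0$. This takes $O(\varepsilon^{-1}\log n)$ binary searches per list, and raises the optimum by a factor of at most $1+2\varepsilon$. Theorem 2.8 can then be applied to the rounded functions, once for each root. Rescaling $\varepsilon$ gives the claim.

We have not determined the exact logarithmic factors for the unrooted problem or for randomized algorithms. We have also not tried to minimize the term $\varepsilon^{-7}$, so our deterministic running time is known to be optimal only when $Q(n,\varepsilon)$ dominates it, as it does for $n\ge\varepsilon^{-6}$. Finally, the lower bounds use general monotone costs and say nothing about linear ones. It would be interesting to find the right exponents for convex and for concave costs.

## References

[1] J. Alman, V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, 2026.

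[2] L. Chen, J. Lian, Y. Mao, G. Zhang, A nearly quadratic-time FPTAS for knapsack, in: Proc. 56th ACM STOC, 2024.

[3] L. Chen, J. Lian, Y. Mao, G. Zhang, From convolution to knapsack approximation, arXiv:2611.22809, 2026.

[4] W.J. Dixon, A.M. Mood, A method for obtaining and analyzing sensitivity data, J. Amer. Statist. Assoc. 43 (1948) 109–126.

[5] G.N. Frederickson, D.B. Johnson, The complexity of selection and ranking in X+Y and matrices with sorted columns, J. Comput. System Sci. 24 (1982) 197–208.

[6] F. Gao, L.J. Guibas, D.G. Kirkpatrick, W.T. Laaser, J. Saxe, Finding extrema with unary predicates, Technical Report 90-39, University of British Columbia.

[7] G.V. Gens, E.V. Levner, Computational complexity of approximation algorithms for combinatorial problems, in: Lecture Notes in Computer Science, vol. 74, Springer, 1979, pp. 292–300.

[8] N. Halman, D. Klabjan, C.-L. Li, J. Orlin, D. Simchi-Levi, Fully polynomial time approximation schemes for stochastic dynamic programs, SIAM J. Discrete Math. 28 (2014) 1725–1796.

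[9] D.S. Hochbaum, A nonlinear knapsack problem, Oper. Res. Lett. 17 (1995) 103–110.

[10] W.A. Horn, Single-machine job sequencing with treelike precedence ordering and linear delay penalties, SIAM J. Appl. Math. 23 (1972) 189–202.

[11] O.H. Ibarra, C.E. Kim, Fast approximation algorithms for the knapsack and sum of subset problems, J. ACM 22 (1975) 463–468.

[12] D.S. Johnson, K.A. Niemi, On knapsacks, partitions, and a new dynamic programming technique for trees, Math. Oper. Res. 8 (1983) 1–14.

[13] M.Y. Kovalyov, Improving the complexities of approximation algorithms for optimization problems, Oper. Res. Lett. 17 (1995) 85–87.

[14] E.L. Lawler, Fast approximation algorithms for knapsack problems, Math. Oper. Res. 4 (1979) 339–356.

[15] X. Mao, $(1-\varepsilon)$-approximation of knapsack in nearly quadratic time, in: Proc. 56th ACM STOC, 2024.

[16] E. Novak, Quadrature formulas for monotone functions, Proc. Amer. Math. Soc. 115 (1992) 59–68.

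[17] J. Spoerhase, An optimal algorithm for the indirect covering subtree problem, arXiv:1002.0580, 2010.

[18] A. Tamir, Fully polynomial approximation schemes for locating a tree-shaped facility: A generalization of the knapsack problem, Discrete Appl. Math. 87 (1998) 229–243.

[19] M.D. Vose, A linear algorithm for generating random numbers with a given distribution, IEEE Trans. Software Eng. 17 (1991) 972–975.
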